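# How Easy Is It to Show That Science Is Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soubki & Cranmer (2026) show that symbolic regression (SR) is W[1]-hard when parameterized by the number of variables used, even with addition as the only operator. Their proof imports the hardness of EXACT COVER. We give a shorter proof that imports nothing. It reduces directly from $k$-CLIQUE, using one variable per vertex and one data point per non-edge, and its correctness follows from a single identity. The same reduction, with a few extra data points where needed, yields their results on primitives, at-most-$k$ selection and kernels, and sharpens their running-time bound. A second short reduction covers exact fits and approximation.

## 1 Introduction

When Legendre published the method of least squares in 1805, he recommended it for establishing a kind of equilibrium among the errors. Squared loss is even-handed: an overshoot costs exactly as much as an undershoot. If a model can only output integers and the target is $1/2$, then $0$ and $1$ are equally good answers and every other answer is worse. Such a data point says "choose at most one." This is all that is needed to show that symbolic regression is hard.

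Symbolic regression (SR) searches for a formula that fits a dataset. Soubki & Cranmer (2026) ask which features of this search make it difficult. Bounding the size of the formula over a fixed vocabulary makes it tractable, by enumeration. Their central result (their Theorem 2) is that bounding the number of *variables* leaves it W[1]-hard.

Their proof is the last link of a chain:

$$\text{CLIQUE} \to \text{PERFECT CODE} \to \text{EXACT COVER} \to \text{SR}.$$

The first two links are cited, and most of the work lies in the first, a gadget construction of Downey & Fellows (1995). Is the chain necessary?

It is not. A clique is a set containing *at most one* endpoint of each non-edge, whereas an exact cover contains each element *exactly once*. The gadgets convert the first kind of constraint into the second. Since squared loss already expresses the first kind, we can replace the whole chain with one reduction that is shorter than the last link alone. Table 1 lists what follows.

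| Problem Variant | Result | Soubki & Cranmer | Here |
|---|---|---|---|
| Depth or size, fixed $\mathcal P$ | FPT | Thm. 1, Cor. 1 | Thm. 1 |
| **Variables used** | **W[1]-hard** | **Thm. 2** | **Thm. 2** |
| Primitives used; at most $k$ | W[1]-hard | Cors. 2, 3 | Cors. 1, 2 |
| Running time under ETH | $d^{\Omega(k)}$ | Thm. 3 ($d^{k^{1-o(1)}}$) | Thm. 3 |
| Exact fit | W[1]-hard | Proof of Thm. 2 | Prop. 1 |
| Approximation | Inapproximable | Thm. 4 | Thm. 4 |
| Size, $\mathcal P$ as input | No polynomial kernel | Thm. 5 | Thm. 5 |

*Table 1.* The results proved here and their counterparts.

We review earlier work (§2), fix definitions (§3), and record the tractable case (§4). The main proof is in §5.1 and can be read on its own. We then derive the remaining hardness results (§5.2–§7), compare the two approaches (§8), and close with open questions (§9).

## 2 Background

**Symbolic Regression** Virgolin & Pissis (2022) proved that SR is NP-hard. They observed that expressions built from $+$ and variables compute linear forms with nonnegative integer coefficients. Soubki & Cranmer (2026) use this observation, and so do we. The problems studied below, and the results attributed in Table 1, are due to Soubki & Cranmer.

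**Sparse Regression and Lattices** Placing a target midway between two acceptable values is a known device. Bennett et al. (2017) use it to reduce MAX-2-SAT to the closest vector problem. The closest precedent for our reduction is that of Gupte & Vaikuntanathan (2021), from minimum-weight $k$-clique to sparse linear regression. Their matrix has a column for each vertex and a block with a row for each pair of vertices. Because their coefficients are real, they also need heavily weighted constraints to control them. Our dataset is essentially an unweighted form of their pair block. Our contribution is to notice that expression trees supply integrality for free, so this block suffices by itself.

**Parameterized Reductions** PERFECT CODE was shown to be W[1]-hard by Downey & Fellows (1995) and placed in W[1] by Cesati (2002). Our exact-fit reduction (§5.4) follows the standard pattern of selecting $k$ vertices and $\binom k2$ edges and checking that they agree (Fellows et al., 2009). Bhattacharyya et al. (2016) apply that pattern to linear equations over $\mathbb F_2$.

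## 3 Preliminaries

We work in the model of Soubki & Cranmer (2026).

### 3.1 Symbolic Regression

**Definition 1** (Expressions). A *primitive set* $\mathcal P$ is a finite set of real functions, variables $x_1,\dots,x_d$, and constants. An *expression* is a rooted ordered tree whose leaves carry variables or constants and whose internal nodes carry functions of matching arity. Its *size* is its number of nodes, and its *depth* is the number of edges on a longest root-to-leaf path.

**Problem 1** (SR-DEC). Given $\mathcal P$, rational data $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$, a loss $\mathcal L$ and a threshold $\varepsilon\ge0$, decide whether some expression $f$ has $\mathcal L(f)\le\varepsilon$ on $\mathcal D$.

Our hard instances use the same operator, feature values and loss as the original proof of Theorem 2.

**Definition 2** (Additive Instance). An instance is *additive* if $\mathcal P=\{+,x_1,\dots,x_d\}$, all feature values lie in $\{0,1\}$, and $\mathcal L(f)=\sum_i(f(\mathbf x_i)-y_i)^2$.

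### 3.2 Parameterized Complexity

**Definition 3** (FPT and W[1]-Hardness). A problem with parameter $k$ and input length $N$ is *fixed-parameter tractable* (FPT) if it is solvable in time $g(k)N^{O(1)}$ with $g$ computable. It is *W[1]-hard* if $k$-CLIQUE reduces to it within such a time bound, with the new parameter bounded by a computable function of $k$.

Here $k$-CLIQUE asks whether a simple graph $G=(V,E)$ has $k$ pairwise adjacent vertices. We assume that $2\le k\le|V|$ and that $G$ is not complete, since all other instances are trivial. A *non-edge* is a pair of distinct, non-adjacent vertices.

## 4 When SR is Tractable

For completeness, we include the positive result. The algorithm is the original enumeration, run over words instead of trees. As in the original model, primitives are evaluated at unit cost and the loss is compared with $\varepsilon$ in polynomial time.

**Theorem 1** (SR is FPT by Size and Depth). *Fix $\mathcal P$ with maximum arity $a$. SR-DEC restricted to expressions of size at most $s$ is solvable in time $|\mathcal P|^{O(s)}\,\mathrm{poly}(N)$. For depth at most $k$, the same bound holds with $s=1+a+\dots+a^k$.*

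*Proof.* In prefix notation, an expression of size at most $s$ is a word of length at most $s$ over $\mathcal P$. Try every such word, and evaluate those that parse and obey the size or depth bound. An expression of depth at most $k$ has at most $1+a+\dots+a^k$ nodes. $\square$

## 5 When SR is Hard

### 5.1 W[1]-Hardness for Number of Variables

**Problem 2** ($k$-Variable SR-DEC). Given an instance of SR-DEC and a parameter $k$, decide whether some expression with *exactly $k$ distinct variables* has loss at most $\varepsilon$.

**Theorem 2** (Main Theorem). *$k$-Variable SR-DEC is W[1]-hard, even on additive instances.*

*Proof.* Let $(G,k)$ be an instance of $k$-CLIQUE.

**Reduction.** Keep the parameter $k$, and build the following additive instance in polynomial time.

- **Variables:** One variable $x_v$ for each vertex $v$.
- **Data points:** One point for each non-edge $\{u,v\}$, with $x_u=x_v=1$, all other variables $0$, and target $1/2$.
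- **Threshold:** $\varepsilon=n/4$, where $n$ is the number of points.

**Correctness.** An expression $f$ computes $\sum_v c_vx_v$, where $c_v$ counts the leaves labeled $x_v$. Since $(t-\tfrac12)^2=\tfrac14+t(t-1)$,

$$\mathcal L(f)-\varepsilon=\sum_{\text{non-edges }\{u,v\}}(c_u+c_v)(c_u+c_v-1).\tag{1}$$

Each term is zero if $c_u+c_v\le1$ and positive otherwise. So $\mathcal L(f)\le\varepsilon$ if and only if $c_u+c_v\le1$ for every non-edge.

($\Rightarrow$) A $k$-clique $C$ contains at most one endpoint of each non-edge, so $\sum_{v\in C}x_v$ meets the threshold.

($\Leftarrow$) An expression meeting the threshold cannot use both endpoints of a non-edge, so its $k$ variables form a clique. $\square$

Appendix A gives a small example.

### 5.2 W[1]-Hardness for Number of Primitives

**Problem 3** ($k$-Primitive SR-DEC). This is Problem 2 with *exactly $k$ distinct primitives* in place of variables.

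**Corollary 1.** *$k$-Primitive SR-DEC is W[1]-hard, even on additive instances.*

*Proof.* For $k\ge2$, an expression over $+$ and variables has exactly $k$ distinct variables if and only if it has exactly $k+1$ distinct primitives. Apply the reduction of Theorem 2. $\square$

To handle "at most $k$," we let the data do the counting.

**Lemma 1.** *From $(G,k)$ one can build, in polynomial time, an additive instance in which an expression meets the threshold if and only if its leaves are the variables of a $k$-clique, each appearing once.*

*Proof.* Start from the instance of Theorem 2. For each vertex $v$, add a point with $x_v=1$, all other variables $0$, and target $1/2$, and raise $\varepsilon$ by $1/4$. Also add the all-ones point with target $k$. The right side of (1) gains

$$\sum_v c_v(c_v-1)+\Big(\sum_v c_v-k\Big)^2.$$

All terms are nonnegative. They all vanish exactly when $c$ is the indicator vector of a $k$-clique. $\square$

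**Corollary 2.** *Problems 2 and 3 remain W[1]-hard with "at most" in place of "exactly."*

*Proof.* In Lemma 1, a YES instance has a solution with $k$ variables and $k+1$ primitives. A NO instance has no solution at all. $\square$

For the same reason, allowing $\rho k$ variables for any $\rho\ge1$ does not help.

### 5.3 Running-Time Lower Bounds

Our reduction has $d=|V|$ and preserves $k$, so lower bounds for $k$-CLIQUE transfer without loss. The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT on $m$ variables has no $O(2^{\eta m})$ algorithm. It implies that, for some $\delta>0$, 3-COLORING on $m$ vertices has no $O(2^{\delta m})$ algorithm (Impagliazzo et al., 2001).

**Theorem 3** (Transfer from Clique).

1. *Fix $k\ge2$ and $p\ge4$. Suppose that, on additive instances of length $O(d^3)$, either $k$-Variable SR-DEC is solvable in time $O(d^p)$ or $(k+1)$-Primitive SR-DEC is solvable in time $O(|\mathcal P|^p)$. Then $k$-CLIQUE is solvable in time $O(|V|^p)$.*
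2. *Under ETH there is a $\gamma>0$ such that, for every sufficiently large $k$, $k$-Variable SR-DEC has no $O(d^{\gamma k})$ algorithm and $k$-Primitive SR-DEC has no $O(|\mathcal P|^{\gamma k})$ algorithm.*

*Proof.* The instance of Theorem 2 has $d=|V|$ and $|\mathcal P|=d+1$, and it can be written down in time $O(d^3)$. This gives part 1.

Part 2 is then the usual lower bound for CLIQUE (Chen et al., 2006), whose textbook proof we recall (Cygan et al., 2015). Fix $k\ge8/\delta$ and split an $m$-vertex graph into $k$ blocks of at most $\lceil m/k\rceil$ vertices. Let $G$ have one vertex for each proper 3-coloring of each block, and join compatible colorings of different blocks. Then $|V|\le3k\cdot3^{m/k}$, and $G$ has a $k$-clique exactly when the original graph is 3-colorable.

An algorithm as in part 1 with $p=\delta k/2$ would therefore decide 3-COLORING in time $O(3^{\delta m/2})\subseteq O(2^{\delta m})$, including the time to build $G$. Taking $\gamma=\delta/4$ covers both problems. $\square$

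*Remark* 1. Two recent preprints (arXiv:2612.22155; arXiv:2612.26260) report that ETH has been refuted, the first noting that verification is under way. We have not checked this. If it stands, part 2 is vacuous, as is the original Theorem 3. Part 1 is unconditional, and it gives a $d^{\Omega(k)}$ bound as long as $k$-CLIQUE requires time $|V|^{\Omega(k)}$.

### 5.4 Exact Fits

The instances of Soubki & Cranmer also have $\varepsilon=0$ and all targets equal to $1$. Their theorem does not assert this, but their approximation bound uses it. It too can be obtained directly from $k$-CLIQUE.

**Proposition 1** (Exact Fit is W[1]-hard). *Let $K=k+\binom k2$. From $(G,k)$ one can build, in polynomial time, an additive instance with all targets $1$ and the following property. If $G$ has a $k$-clique, some sum of $K$ distinct variables has loss $0$. Otherwise every expression has loss at least $1$.*

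*Proof.* **Reduction.** Take a variable $x_{iv}$ for each $i\in[k]$ and $v\in V$. Take a variable $x_{iv,ju}=x_{ju,iv}$ for each $i\ne j$ and each ordered pair $(v,u)$ of adjacent vertices. Write $c$ for leaf counts as before.

A point with target $1$ is fitted exactly when the counts of the variables it sets to $1$ sum to $1$. We can therefore impose each of the following equations with one data point:

$$\sum_{w\in V}c_{iw}=1\qquad(i\in[k]),\tag{2}$$

$$\sum_{w\ne v}c_{iw}+\sum_{u:\,uv\in E}c_{iv,ju}=1\qquad(i\ne j,\ v\in V).\tag{3}$$

**Correctness.** Equation (2) selects one vertex $v_i$ for each $i$. Given (2), equation (3) says that $\sum_u c_{iv,ju}=c_{iv}$.

($\Rightarrow$) For a clique $v_1,\dots,v_k$, the sum of the $K$ variables $x_{iv_i}$ and $x_{iv_i,jv_j}$ satisfies all equations.

($\Leftarrow$) Losses are integers, so an expression with loss below $1$ satisfies all equations. Let $i\ne j$. By (3) at $(i,j,v_i)$, some neighbor $u$ of $v_i$ has $c_{iv_i,ju}=1$. By (3) at $(j,i,u)$, we get $c_{ju}\ge1$, so $u=v_j$. Hence $v_1,\dots,v_k$ are pairwise adjacent. $\square$

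## 6 Approximation Hardness

Let $\mathrm{OPT}_k$ be the least loss among expressions with exactly $k$ distinct variables. An *$\alpha$-FPT-approximation* returns such an expression with loss at most $\alpha(k)\,\mathrm{OPT}_k$ in FPT time. The amplification below is that of Soubki & Cranmer, applied to our instance.

**Theorem 4** (No FPT Approximation). *Unless $\mathrm{FPT}=\mathrm W[1]$, there is no $\alpha$-FPT-approximation for any computable $\alpha$, even on additive instances with $\mathrm{OPT}_k\ge1$.*

*Proof.* Take the instance of Proposition 1. It has at least $k|V|\ge K$ variables, so $\mathrm{OPT}_K$ is defined. Choose an integer $R>\alpha(K)$, repeat each point $R$ times, and add the point $(\mathbf 0,1)$. This changes the loss of every $f$ to $R\,\mathcal L(f)+1$.

If $G$ has a $k$-clique, then $\mathrm{OPT}_K=1$ and the approximation returns loss below $R$. Otherwise every loss exceeds $R$. This decides $k$-CLIQUE in FPT time. $\square$

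The argument applies to primitives with $K+1$ in place of $K$.

## 7 Kernelization Lower Bounds

### 7.1 Background: Kernelization

A *polynomial kernel* maps an instance, in polynomial time, to an equivalent one whose length and parameter are polynomial in the original parameter. We use the same general criterion as Soubki & Cranmer. Call an equivalence relation on strings *polynomial* if it is decidable in polynomial time and the strings of length at most $N$ fall into $\mathrm{poly}(N)$ classes.

**Theorem** (Bodlaender et al., 2014). *Let $L$ be NP-hard, let $Q$ be a parameterized problem, and fix a polynomial equivalence relation. Suppose a polynomial-time algorithm maps equivalent strings $w_1,\dots,w_t$ to an instance of $Q$ with parameter $\mathrm{poly}(\max_i|w_i|+\log t)$, which is a YES instance if and only if some $w_i\in L$. Then $Q$ has no polynomial kernel unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

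### 7.2 No Polynomial Kernel for SR

**Theorem 5** (No Polynomial Kernel). *When $\mathcal P$ is part of the input, SR-DEC parameterized by a size bound $s$ admits no polynomial kernel unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof.* Let $L$ be CLIQUE, which is NP-hard (Karp, 1972). Put trivial and malformed instances in one class, which can be solved directly, and group the others by $k$.

Given $(G_1,k),\dots,(G_t,k)$, apply Lemma 1 to the disjoint union of the graphs and set $s=2k-1$, the size of a sum of $k$ variables. An expression of size at most $s$ meets the threshold if and only if the union has a $k$-clique, that is, if and only if some $G_i$ does. Since $k\le|V(G_1)|$, the parameter is small enough. $\square$

## 8 Discussion

### 8.1 What Has Been Removed

**The Main Theorem** The original argument needs the W[1]-hardness of PERFECT CODE, a reduction to EXACT COVER, and a proof that every selected variable has coefficient one. Theorem 2 needs none of these. It starts from the problem that defines W[1]-hardness and checks identity (1).

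**The Consequences** The original running-time bound cites a theorem of Guruswami et al. (2025) proved with probabilistically checkable proofs. Ours needs only the elementary bound for CLIQUE. The original kernel bound passes through the NP-hardness of UNBOUNDED $k$-SUM and a digit-tagging scheme. Ours takes a disjoint union of graphs.

### 8.2 Limitations

**Thresholds** The reduction of Theorem 2 uses $\varepsilon>0$. Proposition 1 achieves $\varepsilon=0$, but with a quadratic parameter. Our $d^{\Omega(k)}$ bound is therefore for Problems 2 and 3 as stated. The original $d^{k^{1-o(1)}}$ argument also applies to their restriction to $\varepsilon=0$.

**Operators** Hardness for additive instances gives hardness for the general problem, where $\mathcal P$ is part of the input. Like the original proof, ours does not settle each fixed larger library of operators.

## 9 Conclusion

Choosing $k$ variables to add up under squared loss contains the problem of choosing $k$ mutually adjacent vertices. One data point per non-edge is enough to see this, and the main theorem of Soubki & Cranmer (2026) follows with no intermediate problem.

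**Open Problems** Our arguments leave two questions.

- **Exact fits:** Does $k$-CLIQUE reduce to additive instances with $\varepsilon=0$ and parameter $O(k)$?
- **Richer libraries:** Which fixed operator sets admit an equally short hardness proof?

## A Reduction Example

Let $G$ have vertices $1,\dots,5$ and edges $12,13,23,34,35$, and let $k=3$. There are five non-edges, so Theorem 2 sets $\varepsilon=5/4$. The table shows the dataset and the predictions of two candidates.

| Non-edge | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | Target | $x_1+x_2+x_3$ | $x_1+x_3+x_4$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 14 | 1 | 0 | 0 | 1 | 0 | 1/2 | 1 | **2** |
| 15 | 1 | 0 | 0 | 0 | 1 | 1/2 | 1 | 1 |
| 24 | 0 | 1 | 0 | 1 | 0 | 1/2 | 1 | 1 |
| 25 | 0 | 1 | 0 | 0 | 1 | 1/2 | 1 | 0 |
| 45 | 0 | 0 | 0 | 1 | 1 | 1/2 | 0 | 1 |

The triangle $\{1,2,3\}$ predicts $0$ or $1$ on every row, so its loss is exactly $5/4$. The set $\{1,3,4\}$ contains the non-edge $14$. That row costs $9/4$, which brings the loss to $13/4$.
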